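# What the summation network remembers: dating switches and finding the core without time stamps

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the core of a dynamic stochastic blockmodel, the set of nodes that never switch community, when only the sum of the layers is observed. For two communities with Markov switching, we determine the optimal misclassification rate for the core, including its constant. When the layers are many and weak, this rate has order $\sqrt{\log s/s}$, where $s$ is the signal-to-noise ratio. Observing the layers separately gives $O(\log s/s)$. We also find the sharp threshold for recovering the core exactly. Polynomial-time algorithms come arbitrarily close to both limits. They rely on the fact that the sum, although it has no time stamps, reveals when the nodes switched, up to a reversal of time.

## I. INTRODUCTION

Given graphs with adjacency matrices $A^{(1)},\dots,A^{(L)}$ on the same $n$ nodes, dynamic community detection asks for a partition of the nodes at each time. When the layers are too sparse to be clustered individually, a common remedy is to use the *summation network* $S=\sum_\ell A^{(\ell)}$. If memberships are constant, the effect of summing in the stochastic blockmodel is well understood. If they change, the nodes that move blur the blocks.

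[Wang and Zhang] proposed to deal with this by first finding the *core*, the nodes that keep their community throughout the window. Their test looks at the signs in $VV^T$, where $V$ holds the top singular vectors of $S$, and they support it by simulations. We ask how accurately the core can be found from $S$ by any method. The difficulty is that a node may leave briefly and return, and $S$ does not record when any edge appeared.

The first part of this paper shows that the time axis can be rebuilt from $S$. Starting from two eigenvectors, we recover the number and the times of the switches of almost every node.

The second part uses the nodes that move as references for testing the others. Let $\gamma$ be the expected number of switches per node. When the layers are many and weak, the optimal misclassification rate for the core is
$$
(1+o(1))\,e^{-\gamma}\Big(\gamma+\frac{\gamma^2}{2}\Big)\sqrt{\frac{\log s}{\kappa s}},
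$$
where $\kappa\ge1$ is an explicit variance correction. We also locate the threshold for exact recovery, and show that the $VV^T$ test errs on a constant fraction of the nodes even without noise.

### A. Notations and Definitions

**Definition 1.** Fix $\gamma>0$. Let $\tau:[0,1]\to\{\pm1\}$ start from a uniform sign and jump at the points of a Poisson process of rate $\gamma$. Let $\tau_1,\dots,\tau_n$ be independent copies. In layer $\ell$, node $i$ has label $c_i^\ell=\tau_i(t_\ell)$, where $t_\ell=(\ell-\frac12)/L$. Given the paths, the $A^{(\ell)}_{ij}$ with $i<j$ are independent Bernoulli variables, with mean $p$ if $c_i^\ell=c_j^\ell$ and $q$ otherwise.

The labels thus form the Markov chain of [Wang and Zhang] and [Matias and Miele, 2017], with switching probability $\epsilon=(1-e^{-2\gamma/L})/2\sim\gamma/L$. In this scaling both the core and its complement have linear size.

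**Definition 2.** Let $\mathrm{Core}=\{i:c_i^1=\dots=c_i^L\}$. The *risk* of an estimator $\hat C$ is $\mathbb E|\hat C\,\triangle\,\mathrm{Core}|/n$. We write $R^*$ for the least risk of an estimator based on $S$.

Put $\rho=(p+q)/2$, $\Delta=p-q>0$ and $\bar f=\int_0^1f$. Define
$$
v=\frac{p(1-p)+q(1-q)}2,\qquad \lambda=\frac{p(1-p)-q(1-q)}{2v},\qquad s=\frac{nL\Delta^2}{4v},\qquad \kappa=\mathbb E\frac1{1+\lambda\bar\tau}.
$$
The parameters are known, and $L,p,q$ may depend on $n$. **Throughout we assume** that $n,L,s\to\infty$, that $\log L=o(n)$, and that $p/q$ and $1/(1-p)$ are bounded. The letters $c,C$ denote positive constants independent of $n$. Then $\Delta\le Cv$, $|\lambda|\le1-c$ and $\log s=o(n)$. The ratio $s$ may grow arbitrarily slowly.

Let $N_i$ count the jumps of $\tau_i$. Let $\sigma_i$ be the step function equal to $c_i^\ell$ on $((\ell-1)/L,\ell/L]$, so that $\|\sigma_i-\tau_i\|_1\le N_i/L$. Set $G_{ij}=\langle\sigma_i,\sigma_j\rangle$, the inner product in $L^2[0,1]$. We rescale $S$ to $Y_{ij}=2(S_{ij}-L\rho)/(L\Delta)$, with $Y_{ii}=1$. Given the paths, for $i\ne j$,
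$$
\mathbb EY_{ij}=G_{ij},\qquad \operatorname{Var}Y_{ij}=\frac ns(1+\lambda G_{ij}),\tag{1}
$$
and $Y_{ij}-G_{ij}$ is a sum of independent centered terms bounded by $Cn/s$. We use Bernstein's inequality in this form: a sum of independent centered terms bounded by $B$, with total variance $V$, exceeds $x\geq0$ with probability at most $\exp(-x^2/(2V+2Bx/3))$.

Norms and inner products on $\mathbb R^n$ refer to the uniform probability measure, and matrices act by $(Wx)_i=\frac1n\sum_jW_{ij}x_j$. Let
$$
\|W\|_\square=\max_{\|x\|_\infty\le1}\|Wx\|_1,\qquad \|W\|_{\rm sdp}=\max\ \frac1{n^2}\sum_{i,j}W_{ij}\,x_i\cdot y_j ,
$$
where the second maximum is over Euclidean unit vectors $x_i,y_j$.

A *symmetry* is one of the four maps $f\mapsto\pm f$ and $f\mapsto\pm f(1-\cdot)$. Applying one symmetry to all paths changes neither their law nor the conditional law of $S$. Let $\mathcal S_k$ be the set of $\pm1$-valued step functions with at most $k$ jumps. It is compact in $L^1$. If $f,f'$ have the same initial sign and the same number of jumps, let $\operatorname{dist}(f,f')$ be the largest difference between corresponding jump times. Otherwise let it be $1$.

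### B. Proposed approach

The covariance operator $K$ of $\tau$ has kernel $e^{-2\gamma|t-u|}$, and its spectrum is classical. The eigenvalues $\mu_1>\mu_2>\dots>0$ are simple. The unit eigenfunctions satisfy $\phi'(0)=2\gamma\phi(0)$ and $\phi'(1)=-2\gamma\phi(1)$, and
$$
\phi_1\propto\cos\omega_1(t-\tfrac12),\qquad \phi_2\propto\sin\omega_2(t-\tfrac12),\qquad 0<\omega_1<\pi<\omega_2<2\pi .
$$

Let $\xi(f)=(\langle f,\phi_1\rangle,\langle f,\phi_2\rangle)$. The points $\xi(\tau_i)$ lie in a convex lens. Its corners are the constant paths, and its arcs are the one-jump paths $\pm h_x$, where $h_x(t)=\operatorname{sign}(t-x)$. The nodes on the arcs act as a clock, because $\frac{d}{dx}\langle\tau_i,h_x\rangle=-2\tau_i(x)$.

We can read this clock without identifying those nodes, by weighting each neighbor with monomials in its position. For $a\in\mathbb Z_{\ge0}^2$ write $|a|=a_1+a_2$ and $\xi^a=\xi_1^{a_1}\xi_2^{a_2}$. Define
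$$
e_a(t)=\mathbb E[\tau(t)\,\xi(\tau)^a],\qquad \mathcal Ef=(\langle e_a,f\rangle)_a,\qquad \|z\|=\sum_a3^{-|a|}|z_a| ,
$$
and set $\eta=s^{-1/2}+n^{-1/2}+L^{-1}$.

> **Algorithm 1** DateSwitches$(S,M)$
>
> **Input:** summation network $S$, integer $M$
>
> 1. $\hat G\leftarrow$ a minimizer of $\|Y-\hat G\|_{\rm sdp}$ over positive semidefinite matrices with unit diagonal.
> 2. $\hat\xi_j\leftarrow(\sqrt{\hat\nu_1}\,\hat u_{1j},\sqrt{\hat\nu_2}\,\hat u_{2j})$, where $(\hat\nu_k,\hat u_k)$ are the top two eigenvalues and unit eigenvectors of $\hat G$.
> 3. $Z_{i,a}\leftarrow\frac1n\sum_j\hat G_{ij}\hat\xi_j^{\,a}$ for $|a|\le n$, and $Z_{i,a}\leftarrow0$ otherwise.
> 4. For each $i$ and $k=0,1,\dots$, minimize $\|Z_i-\mathcal Ef\|$ over $f\in\mathcal S_k$ with jumps at multiples of $\eta$. Stop when the minimum is at most $\sqrt\eta$, or when $k=M$.
>
> **Output:** the last minimizer $\hat\tau_i$ for each $i$

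These estimates can miss short excursions, so the core needs a separate test.

> **Algorithm 2** FindCore$(S,m,z)$
>
> **Input:** summation network $S$, integer $m\ge2$, threshold $z$
>
> Split the nodes into $m$ nearly equal groups. For each group $J$, with complement $I$:
>
> 1. $(\hat\tau_j)_{j\in I}\leftarrow$ DateSwitches$(S_{I\times I},m)$.
> 2. For $b=\pm1$, $1\le k\le m$ and $i\in J$, compute
> $$w_j^{b,k}=\frac{b\,m\int_{(k-1)/m}^{k/m}\hat\tau_j}{1+b\lambda\int_0^1\hat\tau_j},\qquad T_i^{b,k}=\frac{\sqrt{s/\kappa}}{|I|}\sum_{j\in I}w_j^{b,k}Y_{ij}.$$
> 3. $\hat\mu^{b,k}\leftarrow$ the $\lceil e^{-\gamma}|J|/4\rceil$-th largest of the $T_i^{b,k}$, $i\in J$.
> 4. Node $i\in J$ *passes test $b$* if $T_i^{b,k}\ge\hat\mu^{b,k}-z$ for all $k$.
>
> **Output:** the nodes that pass at least one of the two tests

The first step of Algorithm 1 is a semidefinite program, and its last step has $O(n^{M/2})$ candidates per node. The quantities $e_a$ and $\kappa$ do not depend on the data and can be approximated by simulating paths. Both algorithms therefore run in polynomial time for fixed $M$ and $m$.

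## II. RELATED WORK

[Han et al., 2015] and [Taylor et al., 2016] analyze the summation network for constant memberships. For changing memberships, [Ghasemian et al., 2016] predict a detectability threshold, while [Pensky and Zhang, 2019], [Keriven and Vaiter, 2022] and [Lin and Lei, 2024] cluster by averaging over nearby layers. These dynamic methods use the time stamps and do not estimate the core. For fixed $L$, one can view $S$ as a weighted blockmodel with $2^L$ blocks, close to the setting of [Abbe and Sandon, 2015]. Here the number of blocks diverges, and they accumulate at the core.

[Kueng and Tropp, 2021] recover up to about $\sqrt{2n}$ sign vectors from a noiseless weighted sum of their outer products; see also [Luh, 2026]. Our sum is noisy and may have full rank, and we recover the order of the terms. [Bagrow and Lehmann, 2021] reconstruct temporal data from a static network together with node activity time series. [Giraud et al., 2023] estimate one-dimensional latent positions from noisy affinities. Our one-jump nodes form such a model, but they are hidden among paths with any number of jumps.

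Several ideas below are borrowed. [Guédon and Vershynin, 2016] introduced Grothendieck's inequality to sparse community detection. The extremal role of paths with few jumps comes from the Markov moment problem [Krein and Nudelman, 1977]. Refining a rough estimate by nodewise tests is standard [Gao et al., 2017]. The factor $\sqrt{\log s}$ has the same origin as in Bayesian tests of a point hypothesis [Rubin and Sethuraman, 1965]. The curve in Theorem 9 is familiar from variable selection [Ji and Jin, 2012].

## III. OUTLINE OF WORK

Section IV analyzes Algorithm 1. Section V analyzes Algorithm 2 and proves all the lower bounds. Section VI compares the results with the $VV^T$ test and with what time stamps allow.

## IV. DATING THE SWITCHES

We use the Davis–Kahan theorem [Yu et al., 2015]: under a self-adjoint perturbation, a unit eigenvector moves, up to sign, by at most a constant times the operator norm of the perturbation divided by the eigengap. We also use the following.

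**Theorem 3** (Grothendieck; see [Alon and Naor, 2006]). *Every real matrix satisfies $\|W\|_\square\le\|W\|_{\rm sdp}\le2\|W\|_\square$.*

### A. Performance guarantee

**Theorem 4.** *(i) For every $\delta>0$ there are $M$ and $C$ such that, for large $n$, the following holds with probability at least $1-\delta$. For some symmetry $g$, Algorithm 1 gives $\operatorname{dist}(\hat\tau_i,g\tau_i)\le C\eta$ for at least $(1-\delta)n$ nodes.*

*(ii) Suppose $s=o(L^2)$ and $\delta_n=o(s^{-1/2})$. For any estimator based on $S$, the expected number of non-core nodes with $\min_g\operatorname{dist}(\hat\tau_i,g\tau_i)\le\delta_n$ is $o(n)$.*

Hence $s^{-1/2}$ is the optimal accuracy when $s=O(n)$ and $s=o(L^2)$. We prove (ii) in Section V-B. Part (i) rests on two lemmas.

**Lemma 5.** *Let $\Xi=\min_g\frac1n\sum_i\|Z_i-\mathcal Eg\tau_i\|$. Then $\Xi=O_P(\eta)$. For each fixed $\delta>0$, $\Pr(\Xi>\delta)\le e^{-cn}$ for large $n$.*

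**Lemma 6.** *The map $\mathcal E$ is injective on bounded functions. Almost surely there is $c(\tau)>0$ such that, if $\tau$ has $k$ jumps,*
$$
\|\mathcal Ef-\mathcal E\tau\|\ge c(\tau)\operatorname{dist}(f,\tau)\qquad\text{for all }f\in\mathcal S_k .
$$

**Corollary 7.** *Fix $M$. With probability $1-O(e^{-cn})$, some symmetry $g$ satisfies*
$$
\frac1n\sum_i\|\hat\tau_i-g\tau_i\|_1\le3\Pr(N_1>M).
$$

*Proof of Theorem 4(i) and Corollary 7.* Let $g$ attain $\Xi$. Take $M$ and $B$ large. By the two lemmas, with probability at least $1-\delta$, all but $\delta n$ nodes satisfy
$$
N_i\le M,\qquad c(g\tau_i)\ge1/B,\qquad \|Z_i-\mathcal Eg\tau_i\|\le B\eta .
$$
For such a node, rounding the jumps of $g\tau_i$ gives a candidate in $\mathcal S_{N_i}$ with residual at most $(B+CM)\eta\le\sqrt\eta$. The search therefore stops at some $k\le N_i$, and
$$
\operatorname{dist}(\hat\tau_i,g\tau_i)\le B(\sqrt\eta+B\eta)<1 .
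$$
This forces $k=N_i$. The residual is then at most $(B+CM)\eta$, so the distance is at most $B(2B+CM)\eta$.

For the corollary, every node with $N_i\le M$ satisfies
$$
\|\mathcal E\hat\tau_i-\mathcal Eg\tau_i\|\le2\|Z_i-\mathcal Eg\tau_i\|+\sqrt\eta+CM\eta .
$$
The inverse of $\mathcal E$ on the compact set $\mathcal S_M$ is uniformly continuous. By Lemma 5, these nodes contribute less than any fixed constant to the average, except with exponentially small probability. Each other node has error at most $2$, and Hoeffding's inequality bounds their number. ∎

### B. Proofs of the lemmas

*Proof of Lemma 5.* Let $H_{ij}=\langle\tau_i,\tau_j\rangle$, $K_n=\frac1n\sum_j\tau_j\otimes\tau_j$ and $e_a^g=\frac1n\sum_j\xi(g\tau_j)^a\,g\tau_j$. Put
$$
\chi=\|Y-H\|_\square+\|K_n-K\|_{\rm HS}+\sum_g\sum_a3^{-|a|}\|e_a^g-e_a\|_2 .
$$
For sign vectors $x,y$, given the paths, $\langle x,(Y-G)y\rangle$ has variance and summands both $O(1/(ns))$. Bernstein's inequality and a union bound over $4^n$ pairs give $\|Y-G\|_\square\le Cs^{-1/2}$ with probability at least $1-e^{-n}$. Next, $\|G-H\|_\square\le2\sum_iN_i/(nL)$, which is at most $4\gamma/L$ with probability at least $1-e^{-cn}$. The other terms of $\chi$ have mean $O(n^{-1/2})$ and change by $O(1/n)$ when one path changes, so McDiarmid's inequality applies to them.

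Thus $\chi$ has both properties claimed for $\Xi$. It suffices to show that $\Xi\le C(\chi+2^{-n})$ when $\chi$ is below a small constant.

Let $W=\hat G-H$. Since $H$ is feasible in step 1, Theorem 3 gives $\|W\|_\square\le4\chi$. The entries of $W$ are bounded by $2$. If $Wx=\nu x$ and $\|x\|_2=1$, then $|\nu|\|x\|_\infty\le2$ and $|\nu|\le4\chi\|x\|_\infty^2$. Hence $\|W\|_{\rm op}\le(16\chi)^{1/3}$. Also, $H$ and $K_n$ have the same nonzero eigenvalues. The top three eigenvalues of both $H$ and $\hat G$ are therefore close to $\mu_1,\mu_2,\mu_3$.

Fix $k\in\{1,2\}$. Let $(\nu,u)$ and $(\hat\nu,\hat u)$ be the $k$-th eigenpairs of $H$ and $\hat G$. Both eigenvectors have entries bounded by $C$, because both matrices have bounded entries. Choose the sign of $u$ so that $\hat u=\zeta u+y$ with $\zeta\ge0$ and $y\perp u$. Splitting $(H-\hat\nu)\hat u=-W\hat u$ along $u$ and $u^\perp$ gives
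$$
\zeta|\nu-\hat\nu|\le C\chi,\qquad (H-\hat\nu)y=y',\qquad \|y'\|_1\le C\chi .
$$
Now $(H-\hat\nu)Hy=Hy'$ and $\|Hy'\|_\infty\le\|y'\|_1$. Since $Hy\perp u$, the eigengap gives $\|Hy\|_2\le C\chi$. From $\hat\nu y=Hy-y'$ we get $\|y\|_1\le C\chi$, and then $1-\zeta^2=\|y\|_2^2\le C\chi$. Altogether,
$$
\|\sqrt{\hat\nu}\,\hat u-\sqrt\nu\,u\|_1\le C\chi .
$$

We have $\sqrt\nu\,u_j=\langle\tau_j,\tilde\phi\rangle$ for a unit $k$-th eigenfunction $\tilde\phi$ of $K_n$. By Davis–Kahan, $\tilde\phi$ is within $C\chi$ of $\pm\phi_k$. As $\phi_1$ is even and $\phi_2$ is odd about $1/2$, the four choices of signs correspond to the four symmetries. So for some $g$,
$$
\frac1n\sum_j|\hat\xi_j-\xi(g\tau_j)|\le C\chi .
$$
All these points lie in the unit disc, since $\hat G_{jj}=\|\tau_j\|_2=1$.

In step 3, replace $\hat G$ by $H$ and then $\hat\xi_j$ by $\xi(g\tau_j)$. On average over $i$, this changes $Z_{i,a}$ by at most $C(1+|a|)\chi$, and the result is $\langle g\tau_i,e_a^g\rangle$. Summing with weights $3^{-|a|}$ finishes the proof. ∎

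*Proof of Lemma 6.* The Wronskian $\phi_2'\phi_1-\phi_2\phi_1'$ vanishes at $0$ and $1$. Its derivative $(\omega_1^2-\omega_2^2)\phi_1\phi_2$ is positive before $1/2$ and negative after. Hence $\phi_2/\phi_1$ is strictly increasing.

For $x\in(0,1)$, the function $\psi_x=\phi_2-\frac{\phi_2(x)}{\phi_1(x)}\phi_1$ therefore has sign $h_x$, and
$$
\|\psi_x\|_1-\langle\psi_x,\tau\rangle=\int|\psi_x|\,|\tau-h_x| .
$$
The left side is a function of $\xi(\tau)$. Let $B_j$ be the event that it is below $1/j$. This event has positive probability, since it includes paths with a single upward jump near $x$. The right side shows that $\mathbb E[\tau\mid B_j]\to h_x$ in $L^1$.

Polynomials are dense in $L^1$ of the law of $\xi(\tau)$, so each $\mathbb E[\tau\mid B_j]$ is a uniform limit of linear combinations of the $e_a$. Thus every $h_x$ lies in the $L^1$-closure of their span. If $f$ is bounded and $\mathcal Ef=0$, then $\langle f,h_x\rangle=0$ for all $x$, and so $f=0$.

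For each rational $x$, choose a sequence in the span that converges to $h_x$ almost everywhere. Almost surely, the jump times $x_1<\dots<x_k$ of $\tau$ avoid all the exceptional sets. The vectors $(h_x(x_1),\dots,h_x(x_k))$ span $\mathbb R^k$, and hence so do the vectors $(e_a(x_1),\dots,e_a(x_k))$.

The $e_a$ are $2\gamma$-Lipschitz. So $\mathcal Ef$ is a continuously differentiable function of the jump times of $f$, with partial derivatives $\pm2(e_a(x_j))_a$ at $\tau$. We have just shown that these are linearly independent. This proves the inequality when $\operatorname{dist}(f,\tau)$ is small. Such $f$ form an $L^1$-neighborhood of $\tau$ in $\mathcal S_k$, because a nearby function must jump near each $x_j$. On the rest of $\mathcal S_k$, compactness and injectivity apply. ∎

## V. FINDING THE CORE

Define
$$
\alpha=e^{-\gamma}\Big(\gamma+\frac{\gamma^2}2\Big),\qquad \theta=\frac{2\sqrt{\kappa s}}{L}=\sqrt{\frac{\kappa n\Delta^2}{Lv}},\qquad d_*=\frac{\sqrt{\log s}}{\theta}.
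$$
Here $\theta$ measures, in standard deviations, the trace that one layer spent in the other community leaves in $S$. The number $d_*=o(L)$ turns out to be the length of the shortest excursion that an optimal rule detects.

**Theorem 8.** *For every $\delta\in(0,1)$,*
$$
\frac{2\alpha}{L}\big(\lfloor(1-\delta)d_*\rfloor-o(d_*)\big)\le R^*\le\frac{2\alpha}{L}\big(\lfloor(1+\delta)d_*\rfloor+o(d_*)\big).
$$
*Algorithm 2 attains the upper bound with a fixed $m$ and a suitable $z$. In particular, if $d_*\to\infty$, then*
$$
R^*\sim\alpha\sqrt{\frac{\log s}{\kappa s}} .
$$

The condition $d_*\to\infty$ holds whenever $s=O(L^2)$. This includes every case in which a single layer has bounded signal-to-noise ratio $s/L$.

**Theorem 9.** *Let $L=n^{\beta+o(1)}$ with $0\le\beta<1$, and suppose $\theta/\sqrt{2\log n}\to\vartheta\in(0,\infty)$.*

*(i) If $\vartheta>1+\sqrt{1-\beta}$, then Algorithm 2, with a fixed $m$ and a suitable $z$, returns exactly the core with probability tending to $1$.*

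*(ii) If $\vartheta<1+\sqrt{1-\beta}$, then every estimator based on $S$ does so with probability tending to $0$.*

Both proofs use a count of short excursions. For a node $i$ and a sign $b$, let $D=\{\ell:c_i^\ell\ne b\}$. Put $r=\epsilon/(1-\epsilon)$. A label sequence with $k$ switches has probability $\frac12(1-\epsilon)^{L-1}r^k$. So for $1\le d=o(L)$,
$$
\Pr(|D|=d,\ D\text{ an interval})=\tfrac12(1-\epsilon)^{L-1}\big(2r+(L-d-1)r^2\big)\sim\frac\alpha L .\tag{2}
$$
In general, each component of $D$ of a given length contributes a factor of at most $2r+Lr^2\le C/L$. Summing over the number of components and their lengths,
$$
\Pr(|D|=d,\ D\text{ not an interval})\le\sum_{k\ge2}\binom{d-1}{k-1}\Big(\frac CL\Big)^k=O\Big(\frac d{L^2}\Big).\tag{3}
$$

### A. Upper bounds

**Lemma 10.** *Fix $\delta\in(0,1/10)$, and let $z\to\infty$ with $z=o(\sqrt s)$. There are constants $m,B$ and an event $\mathcal G$ of probability $1-O(e^{-cn})$ with the following property, after the names of the two tests in each group are exchanged if necessary. Condition on the labels of node $i$, and let $d=|D|$. For large $n$:*

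*(a) If $d=0$, then $\Pr(\mathcal G,\ i\text{ fails test }b)\le e^{-(1-\delta)z^2/2}$.*

*(b) If $d\theta\le Bz$ and $D$ contains $d'$ consecutive layers, then*
$$
\Pr(\mathcal G,\ i\text{ passes test }b)\le\exp\Big(-\tfrac{1-\delta}2\big((1-\delta)d'\theta-(1+\delta)z\big)_+^2\Big).
$$

*(c) If $d\theta>Bz$, then $\Pr(\mathcal G,\ i\text{ passes test }b)\le e^{-z^2}$.*

*Proof.* Fix a group $J$. Let $\mathcal F$ consist of the paths of $I$ and the edges inside $I$. Applying a symmetry to all the $\hat\tau_j$ only reorders the weights and possibly exchanges the tests. So we may take $g$ to be the identity in Corollary 7.

Fix $b,k$ and write $w=w^{b,k}$ and $T_i=T_i^{b,k}$. Then $|w_j|\le C$. Set
$$
w_j^*=\frac{b\,\tau_j(k/m)}{1+b\lambda\bar\tau_j},\qquad f(t)=\frac b{|I|}\sum_{j\in I}w_j\tau_j(t),\qquad F(t)=\mathbb E\frac{\tau(k/m)\tau(t)}{1+b\lambda\bar\tau}.
$$
For ordered times, $\mathbb E\,\tau(x_1)\cdots\tau(x_{2h})=\exp(-2\gamma\sum_j(x_{2j}-x_{2j-1}))>0$, and odd moments vanish. Expanding the denominator of $F$ as a power series gives $F\ge e^{-2\gamma}$. Also $|F(t)-\kappa|\le C|t-k/m|$.

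Write $o_m$ for bounds that tend to $0$ as $m\to\infty$. The estimates in this paragraph hold on an $\mathcal F$-measurable event of probability $1-O(e^{-cn})$. In each of the $m$ grid cells, at most a fraction $2\gamma/m$ of the paths jump. With Corollary 7 and $m\Pr(N_1>m)\to0$, this shows that the average of $|w_j-w_j^*|$ is $o_m$. Hoeffding's inequality at the grid points then gives $\sup_t|f(t)-F(t)|\le o_m$. It also shows that the average of $w_j^2(1+b\lambda\bar\sigma_j)$ is at most $\kappa+o_m$. For large $m$, therefore,
$$
f\ge e^{-2\gamma}/2\ \text{ everywhere},\qquad f(t)\ge(1-\delta)\kappa\ \text{ if }|t-k/m|\le2/m.\tag{4}
$$

Condition on $\mathcal F$ and on the labels of $i\in J$. By (1),
$$
\mathbb ET_i=\mu-\frac\theta\kappa\sum_{\ell\in D}f(t_\ell),\qquad \operatorname{Var}T_i=\frac{n}{\kappa|I|^2}\sum_{j\in I}w_j^2(1+\lambda G_{ij}),\tag{5}
$$
where $\mu=\mu^{b,k}$ depends only on $\mathcal F$. The variance is always at most $C$. Since $|G_{ij}-b\bar\sigma_j|\le2d/L$, it is at most $1+\delta/2$ when $d=o(L)$ and $m$ is large. The centered summands of $T_i$ are $O(s^{-1/2})$. So for $0\le x=O(z)$, each tail of $T_i-\mathbb ET_i$ at $x$ is at most $e^{-cx^2}$. If $d=o(L)$, it is at most $e^{-(1-\delta/2)x^2/2}$.

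Given $\mathcal F$ alone, the $T_i$ with $i\in J$ are i.i.d. By (4), the means in (5) never exceed $\mu$, and they equal $\mu$ with probability at least $e^{-\gamma}/2$. Chebyshev's inequality gives a constant $C_1$ with
$$
\Pr(T_i>\mu+C_1\mid\mathcal F)\le\tfrac18e^{-\gamma},\qquad \Pr(T_i\ge\mu-C_1\mid\mathcal F)\ge\tfrac38e^{-\gamma}.
$$
By Hoeffding's inequality, $|\hat\mu^{b,k}-\mu|\le C_1$ with probability $1-O(e^{-cn})$. Let $\mathcal G$ be the intersection of all these events over $J,b,k$.

On $\mathcal G$, failing in case (a) requires one of $m$ statistics to fall $z-C_1$ below its mean. In case (b) we have $d=o(L)$, so the $d'$ consecutive layers lie within $2/m$ of some $k/m$. By (4) and (5), passing requires that statistic to exceed its mean by $(1-\delta)d'\theta-z-C_1$. In case (c), passing requires an excess of $(cB-2)z$, and we take $B$ large. The tail bounds give all three claims. ∎

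*Proof of the upper bound in Theorem 8.* Apply Lemma 10 with $z=(1+\delta)\sqrt{\log s}$. Cases (a) and (c), and the complement of $\mathcal G$, contribute $o(s^{-1/2})$ to the risk. This is $o(d_*/L)$.

In the remaining cases $1\le d=O(d_*)$. By (3), sets $D$ that are not intervals contribute $O(d_*^2/L^2)$. Intervals with $d>(1+5\delta)d_*$ have total probability $O(d_*/L)$, and by (b) they pass with probability $o(1)$. By (2), the shorter intervals contribute at most $(\alpha+o(1))\lfloor(1+5\delta)d_*\rfloor/L$ for each sign $b$. Since $\delta$ is arbitrarily small, the bound follows. ∎

*Proof of Theorem 9(i).* Take $z=(1+\delta)\sqrt{2\log n}$. This is $o(\sqrt s)$, because $\sqrt s\asymp L\theta$. Cases (a) and (c) contribute $o(1/n)$ to the risk. In the remaining cases $d\geq 1$ is bounded, which has probability $O(1/L)$ by (2) and (3). Using (b) with $d'=1$, the expected number of such errors on $\mathcal G$ is at most
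$$
n^{\,1-\beta-(1-\delta)\left((1-\delta)\vartheta-(1+\delta)^2\right)^2+o(1)} .
$$
This tends to $0$ when $\delta$ is small. ∎

### B. Lower bounds

We need the likelihood ratio for one row of $S$, with the sharp constant at every edge density.

**Lemma 11.** *Fix the labels of all nodes except $i$. Let $\sigma,\sigma'$ be label sequences for $i$ that differ in at most $d$ layers, where $d=o(L)$ and $d^2\theta^2=o(n)$. Let $\Lambda$ be the log-likelihood ratio of $\sigma'$ to $\sigma$ for row $i$ of $S$. For each fixed real $u$, uniformly in the labels,*
$$
\log\mathbb E_\sigma e^{u\Lambda}=\Big(\frac{u(u-1)}2+o(1)\Big)\Omega,\qquad \Omega=\frac sn\sum_{j\ne i}\frac{\langle\sigma'-\sigma,\sigma_j\rangle^2}{1+\lambda\langle\sigma,\sigma_j\rangle}.
$$

*Proof.* An entry of $S$ whose endpoints agree in $a$ layers has law $P_a=\mathrm{Bin}(a,p)*\mathrm{Bin}(L-a,q)$. Let $m_a$ and $V_a\asymp Lv$ be its mean and variance. For $0\le k\le L$ put
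$$
x_a(k)=\frac{\Delta(k-m_a)}{V_a},\qquad R_a(k)=\frac{P_{a+1}(k)}{P_a(k)}\in\Big[\frac{1-p}{1-q},\frac pq\Big].
$$
If $X$ is Bernoulli with mean $\pi$ and $X'$ is independent of it, then
$$
\mathbb E[(X-\pi)1_{X+X'=k}]=\pi(1-\pi)\big(\Pr(X'=k-1)-\Pr(X'=k)\big).
$$
Applying this to each of the $L$ summands gives
$$
V_ax_aP_a=ap(1-p)(P_a-P_{a-1})+(L-a)q(1-q)(P_{a+1}-P_a).
$$
So $x_a$ is a convex combination of $1-1/R_{a-1}$ and $R_a-1$. For $a\in\{0,L\}$ the undefined term has weight zero.

Let $Q$ be the law of the $L-2$ summands shared by $P_{a-1},P_a,P_{a+1}$. It is log-concave, so
$$
P_{a+1}(k)P_{a-1}(k)-P_a(k)^2=\Delta^2\big(Q(k)Q(k-2)-Q(k-1)^2\big)\le0 .
$$
Thus $R_a\le R_{a-1}$. Together with $1-1/R\le R-1$, this yields
$$
1-1/R_a\le x_a,\qquad x_{a+1}\le R_a-1 .
$$
Since $\log R_a$ is bounded, it follows that $|\log R_a|\le C(|x_a|+|x_{a+1}|)$ and
$$
x_{a+1}-C(x_a^2+x_{a+1}^2)\le\log R_a\le x_a+C(x_a^2+x_{a+1}^2).\tag{6}
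$$

Consider an entry whose law changes from $P_a$ to $P_{a+h}$, where $1\le|h|\le d$. Let $\Lambda_0=\log(P_{a+h}/P_a)$, $y=hx_a$ and $\omega^2=h^2\Delta^2/V_a$. Then $\omega^2\le Cd^2\theta^2/n\to0$. For $a'$ between $a$ and $a+h$,
$$
|x_{a'}-x_a|\le C\big(\omega^2/|h|+|x_a|\,d/L\big).
$$
Summing the bounds on $\log R_{a'}$ gives
$$
|\Lambda_0|\le C(|y|+\omega^2),\qquad |\Lambda_0-y|\le C\big(\omega^2+y^2+|y|\,d/L\big).\tag{7}
$$

Under $P_a$, the variable $y$ has variance $\omega^2$ and is a sum of independent centered terms of size $O(d/L)=o(1)$. Hence, for each fixed $B$, eventually $\mathbb E\cosh(By)-1\le B^2\omega^2$. For $B\ge2C$ we have $|y|^3e^{C|y|}\le C'B^{-3}(\cosh(By)-1)$, with $C'$ absolute. Letting $B$ grow shows that $\mathbb E|y|^3e^{C|y|}=o(\omega^2)$ for every $C$.

By (7), $\mathbb E\Lambda_0^2=(1+o(1))\omega^2$ and $\mathbb E|\Lambda_0|^3e^{C|\Lambda_0|}=o(\omega^2)$. Since $\mathbb Ee^{\Lambda_0}=1$, Taylor expansion gives
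$$
\mathbb Ee^{u\Lambda_0}-1=\mathbb E\big[e^{u\Lambda_0}-1-u(e^{\Lambda_0}-1)\big]=\Big(\frac{u(u-1)}2+o(1)\Big)\omega^2 .
$$
The entries of the row are independent, and their values of $\omega^2$ sum to $\Omega$. ∎

Since $|\langle\sigma'-\sigma,\sigma_j\rangle|\le2d/L$, we always have $\Omega\le Cd^2\theta^2$. With probability tending to $1$, the labels are *typical*, meaning that $\frac1n\sum_j(1\pm\lambda\bar\sigma_j)^{-1}=\kappa+o(1)$ for both signs. Omitting one node does not affect this. For typical labels and constant $\sigma$,
$$
\Omega\le(1+o(1))d^2\theta^2,\qquad\text{and}\quad\Omega\sim\theta^2\ \text{ if exactly one layer differs.}\tag{8}
$$

*Proof of the lower bound in Theorem 8.* Fix $i$. Reveal all other labels, assumed typical, and all edges not incident to $i$. Let $\mathcal A$ be the event that $i$ is declared non-core. Let $P_b$ be the law of row $i$ when $\sigma_i\equiv b$.

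If $P_b(\mathcal A)\ge s^{-(1-\delta)/2}$ for some $b$, then the conditional error probability is at least $\frac12e^{-\gamma}s^{-(1-\delta)/2}$. This exceeds the claimed bound.

Otherwise, let $\sigma'$ differ from a constant $b$ in at most $(1-\delta)d_*$ layers. Apply Hölder's inequality with $u=1+\delta$, Lemma 11 and (8):
$$
P_{\sigma'}(\mathcal A)\le(\mathbb E_be^{u\Lambda})^{1/u}P_b(\mathcal A)^{1-1/u}\le s^{\frac{u-1}{2u}\left[u(1-\delta)^2-(1-\delta)+o(1)\right]}\to0 .
$$
Every nonconstant such $\sigma'$ is therefore misclassified with probability $1-o(1)$. Sum (2) over $1\le d\le(1-\delta)d_*$ and over both signs. ∎

*Proof of Theorem 9(ii).* It suffices to consider deterministic estimators. For a core node $i$, let $\Lambda_i$ be the log-likelihood ratio for flipping $c_i^1$. This flip multiplies the joint probability of the labels and $S$ by $re^{\Lambda_i}$, and it removes $i$ from the core.

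Fix $S$, and consider the pairs formed by a labeling with core $\hat C(S)$ and a node $i\in\hat C(S)$. Distinct pairs give distinct flipped labelings, because the new core identifies $i$. Hence
$$
\mathbb E\Big[1_{\hat C=\mathrm{Core}}\sum_{i\in\mathrm{Core}}re^{\Lambda_i}\Big]\le1 .\tag{9}
$$
It suffices to show that the sum tends to infinity in probability.

Condition on typical labels with $|\mathrm{Core}|\ge cn$. Choose $x\in(0,1)$ with $|x-\vartheta|<\sqrt{1-\beta}$. By Lemma 11 and (8), $\theta^{-2}\log\mathbb Ee^{u\Lambda_i}\to u(u-1)/2$ for all $u$. The Gärtner–Ellis theorem [Dembo and Zeitouni, 1998, Theorem 2.3.6] then gives, for fixed $y>0$,
$$
\Pr\big(\Lambda_i>(y-\tfrac12)\theta^2\big)=e^{-(y^2/2+o(1))\theta^2}.
$$
This is uniform in $i$ and the labels, since Lemma 11 is. Let $U_i$ indicate this event for $y=x/\vartheta$, and let $U=\sum_{i\in\mathrm{Core}}U_i$. Then $\mathbb EU=n^{1-x^2+o(1)}\to\infty$.

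Rows $i$ and $j$ share only the entry $S_{ij}$, so
$$
\operatorname{Cov}(U_i,U_j)\le\tfrac12\operatorname{Var}\mathbb E[U_i\mid S_{ij}]+\tfrac12\operatorname{Var}\mathbb E[U_j\mid S_{ij}].
$$
Independence within a row gives $\sum_j\operatorname{Var}\mathbb E[U_i\mid S_{ij}]\le\operatorname{Var}U_i$. Thus $\operatorname{Var}U\le2\,\mathbb EU$, and $U\ge\mathbb EU/2$ with probability tending to $1$. Since $r=n^{-\beta+o(1)}$, the sum in (9) is then at least $n^{1-\beta-(x-\vartheta)^2+o(1)}\to\infty$. ∎

*Proof of Theorem 4(ii).* Choose $h$ with $\delta_n+1/L\ll h\ll s^{-1/2}$. Fix $i$ and $g$, and suppose that $\tau_i$ jumps. Reveal all other paths, and everything about $g\tau_i$ except the time of its first jump. Reveal also the interval $[kh,(k+1)h)$ containing that time.

Except with probability $o(1)$, the time is conditionally uniform on this interval. Two possible values give label sequences that differ in $d\le hL+1$ layers, and $d\theta\to0$. By Lemma 11 with $u=2$, the corresponding laws of $S$ are within $o(1)$ in total variation. Any estimate is therefore within $\delta_n$ with probability at most $2\delta_n/h+o(1)=o(1)$. Sum over $i$ and the four symmetries. ∎

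## VI. TWO COMPARISONS

### A. The sign test

Algorithm 4 of [Wang and Zhang] returns the nodes whose row of $VV^T$ has a nonpositive entry, where $V$ holds the top two singular vectors with the usual Euclidean normalization.

**Proposition 12.** *Fix $p>q$, and run this test on the noiseless matrix $\mathbb E[S\mid\tau_1,\dots,\tau_n]$. With probability tending to $1$, it returns at least $cn$ non-core nodes.*

*Proof.* After division by $L$, and up to a constant diagonal, the input is the Gram matrix of the vectors $(\sqrt\rho,\sqrt{\Delta/2}\,\sigma_j)$. Their empirical second moment converges to $\rho\oplus\frac\Delta2K$, whose top two eigenvalues are $\rho$ and $\Delta\mu_1/2$. By Davis–Kahan,
$$
\frac1{n^2}\sum_{i,j}\Big(n(VV^T)_{ij}-1-\frac{\xi_1(\tau_i)\xi_1(\tau_j)}{\mu_1}\Big)^2\to0
$$
in probability.

The constant paths have $\xi_1=\pm\bar\phi_1$, and $\mu_1=\mathbb E\xi_1^2<(\bar\phi_1)^2$ because $\phi_1>0$. Fix a small $x>0$. A positive fraction of the nodes jump exactly once, at a time in $(x,2x)$, and these nodes satisfy $|\xi_1|\bar\phi_1>(1+c)\mu_1$. Their limiting entries are below $-c$ against every constant path of the opposite sign, and there are linearly many such paths. So all but $o(n)$ of these nodes are returned. ∎

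### B. The value of time stamps

**Proposition 13.** *If the layers are observed separately, a polynomial-time estimator of the core has risk $O(\log s/s)$.*

*Proof.* In each group of Algorithm 2, take one weight vector $w$, and for $i\in J$ set
$$
y_i^\ell=\frac\Delta v\sum_{j\in I}w_j(A_{ij}^{(\ell)}-\rho).
$$
Assume (4), which fails with probability $o(1/s)$. Up to a common sign, $c_i^\ell y_i^\ell$ has mean at least $cs/L$, variance at most $Cs/L$, and bounded summands.

Let $h=\lceil BL\log s/s\rceil$ with $B$ large. Cut the window into blocks of between $h$ and $2h-1$ layers. There are at most $s$ blocks. Declare $i$ core if all its block sums have the same sign. By Bernstein's inequality, except with probability $1/s$, every block on which its label is constant gets the right sign.

Outside that exception, an error requires a non-core node with a run of equal labels that contains no whole block. This is impossible if $h=1$. Otherwise the run is shorter than $4h$, which has probability at most $4h(2\epsilon+L\epsilon^2)=O(\log s/s)$. ∎

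When $d_*\to\infty$, time stamps thus reduce the risk from $R^*$ to $O((R^*)^2)$.

## VII. CONCLUSION AND FUTURE DIRECTIONS

When nodes switch a bounded number of times on average, summing the layers preserves their histories up to symmetry, at a lower time resolution. We determined the resulting optimal risk for the core and the threshold for recovering it exactly. Our procedure reverses the order proposed by [Wang and Zhang]: it reconstructs the moving nodes first and finds the core from them.

We assumed two communities, known parameters and fixed $\gamma$. We have not shown that the dating rate is optimal when $s\gg n$, and the exponent in the running time grows with the required accuracy. It would also be interesting to know how fast $\gamma$ can grow before the order of time is lost.
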